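\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\diag}{diag}

\title{\bf Near-Optimal Whitening in Gaussian Linear Covariance Models,
with an Application to Sliced Inverse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
Whitening $p$ covariates by an estimated Cholesky factor requires an estimate of their covariance matrix $\Sigma$ with small relative error. We determine, up to logarithmic factors, how many observations this takes when the covariates are Gaussian with mean zero and $\Sigma$ lies in a known linear space of matrices. The answer is governed by an explicit number $\omega$, the norm of a matrix of leverages. For every such space and every positive definite $\Sigma$ in it, a polynomial time estimator matches a local minimax lower bound of order $(\omega/n)^{1/2}$ in relative operator norm. It does so within a factor of order $(\log p)^{1/2}$, and within a constant when $\omega\ge\log^3(2p)$. The sample size $n$ must exceed $1+\omega$ by a factor that is polylogarithmic in $p$ and in a known bound $\chi$ on the condition number. For bandwidth $K$ and $\chi\ge4$, the largest possible $\omega$ is of order $\min(p,K\chi^{1/2})$. We also construct confidence bounds for $\Sigma$ in the positive semidefinite order that can remain informative when $n\ll\omega$. For banded matrices they are tight in all $s$-sparse directions once $n$ exceeds $sK$ by a similar factor, and this yields consistent estimates of sparse sliced inverse regression directions.
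\end{quotation}

\section{Introduction}

Suppose that an outcome $y$ depends on a vector $X$ of $p$ covariates only through $B^\top X$, where $B$ has few columns. Sliced inverse regression \citep[SIR;][]{li} and its relatives find vectors in the column space of $B$ by solving equations $\Sigma\beta=\eta$. Here $\Sigma$ is the covariance matrix of $X$, and $\eta$ is derived from the distribution of $X$ given $y$. \citet{nghiem} wrote $\Sigma=LL^\top$ and based their Cholesky matrix penalization (CHOMP) estimator on the equivalent equation $L^\top\beta=L^{-1}\eta$. Their theory requires $p/n\to0$. They identified the estimation of $L$ as the main obstacle when $n<p$, suggested that structure such as banding could overcome it, and left the theory open.

When can $L$ be estimated from fewer than $p$ observations? Since the estimate is to be inverted, the natural loss is the relative operator norm
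\begin{equation}\label{eq:loss}
\err(\tilde\Sigma,\Sigma)=\norm{\Sigma^{-1/2}\tilde\Sigma\Sigma^{-1/2}-I}.
\end{equation}
If $\tilde\Sigma=\tilde L\tilde L^\top$, this loss is small exactly when $\tilde L^{-1}X$ has covariance matrix close to $I$. We study the question for the linear covariance models of \citet{anderson}, in which $\Sigma$ belongs to a known linear space $\cL$ of symmetric matrices. They include banded and Toeplitz matrices, covariance graph models \citep{chaudhuri}, variance component models and Brownian motion tree models.

The literature gives three kinds of partial answer. First, \citet{anderson} showed that generalized least squares with consistently estimated weights is efficient when $p$ is fixed. \citet{zwiernik} obtained guarantees for the nonconcave likelihood when $n$ is a large enough multiple of $p$. Second, banding, tapering and masking work when $n<p$ \citep{bickel,cai,levina}, but the resulting bounds are for additive error. Converting them into bounds on \eqref{eq:loss} multiplies the sample size by the square of the condition number. Third, guarantees free of the condition number are known for particular nonlinear models. \citet{franks} treated Kronecker products. \citet{kelner} estimated a Cholesky factor that is accurate on sparse vectors when $\Sigma^{-1}$ has a known graph of small treewidth. We know of no result that identifies the necessary sample size for a general linear model.

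In this paper, we identify it up to logarithmic factors, for Gaussian covariates, at every point of every linear model. We define a number $\omega(\Sigma)\le p$ and prove a local minimax lower bound in terms of it. We then give a polynomial time estimator that matches the bound within a factor of order $(\log p)^{1/2}$, and within a constant when $\omega(\Sigma)\ge\log^3(2p)$. The estimator needs $n$ to exceed $1+\omega(\Sigma)$ by a factor that is polylogarithmic in $p$ and in a bound $\chi$ on the condition number. For matrices of bandwidth $K$, the worst-case sample size is $\min(p,K\chi^{1/2})$ up to such factors, whereas the additive bounds give $K\chi^2$.

For the banded design in the high-dimensional simulations of \citet{nghiem}, we find that $\omega(\Sigma)$ is of order $p$. Banding alone therefore cannot make $L$ estimable there in the sense of \eqref{eq:loss} when $n<p$. Our method nevertheless returns a matrix that dominates $\Sigma$ in every direction and nearly equals it in every sufficiently sparse direction. We show that its Cholesky factor is enough for consistent sparse SIR.

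We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\norm{\beta}_0$ for the number of nonzero entries of $\beta$. For symmetric matrices, $A\preceq A'$ means that $A'-A$ is positive semidefinite, and scalar functions act on eigenvalues. The letters $c$ and $C$ denote positive absolute constants. Throughout, $p\ge2$ and $q=\dim\cL$.

\section{A review of least squares for linear covariance models}

A positive definite matrix $M$, not necessarily in $\cL$, defines an inner product and a norm on symmetric matrices,
\[
\langle A,A'\rangle_M=\tr(M^{-1}AM^{-1}A'),\qquad \norm{A}_M=\norm{M^{-1/2}AM^{-1/2}}_F .
\]
Let $\cG_M$ be the orthogonal projection onto $\cL$ for this inner product. If $S$ is the sample second moment matrix, then $\cG_M(S)$ is a generalized least squares estimator, and it is unbiased for every fixed $M$. The choice $M=I$ gives ordinary least squares, which in a banded model simply bands $S$. The infeasible choice $M=\Sigma$ attains the Cram\'er--Rao bound \citep{anderson}.

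Efficient weights thus call for an estimate of $\Sigma$ that is already accurate in relative terms. When $n\gg p$, the matrix $S$ serves. When $n<p$, it is singular, and $\cG_I(S)$ need not be positive definite. One might start from crude weights and improve them gradually. The difficulty is that the estimation problem at an intermediate weight matrix can be much harder than the problem at $\Sigma$, so the iterates cannot be assumed accurate in all directions. We deal with this by keeping an upper bound on $\Sigma$ at every step and inflating it most where the next estimate is noisiest.

\section{Cholesky factor estimation by iterated upper bounds}

\subsection{The leverage matrix}

Let $A_1,\ldots,A_q$ be a basis of $\cL$ that is orthonormal for $\langle\cdot,\cdot\rangle_M$. Define
\begin{equation}\label{eq:R}
R(M)=\sum_{k=1}^qA_kM^{-1}A_k,\qquad \omega(M)=\norm{M^{-1/2}R(M)M^{-1/2}}.
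\end{equation}
Neither depends on the basis. We call $M^{-1/2}R(M)M^{-1/2}$ the leverage matrix. Like the diagonal of a hat matrix, it distributes the $q$ parameters of the model among the directions of $\mathbb R^p$, and its trace is $q$. The same matrix occurs in the gradient of the volumetric barrier for semidefinite programming \citep{anstreicher}.

Replacing $(\cL,M)$ by $(G\cL G^\top,GMG^\top)$, with $G$ invertible, replaces $R(M)$ by $GR(M)G^\top$ and leaves $\omega(M)$ unchanged. Lemma~\ref{lem:basic} shows that $q/p\le\omega(M)\le\min(p,q)$. For the diagonal model $\omega(\Sigma)=1$, and for the unstructured model $\omega(\Sigma)=(p+1)/2$.

We also need a measure of complexity for a single direction,
\[
r(\beta)=\dim\{A\beta:A\in\cL\}.
\]
It does not involve $\Sigma$. If $\cL$ is a covariance graph model of maximum degree $\Delta$, then $r(\beta)\le(\Delta+1)\norm{\beta}_0$. Lemma~\ref{lem:basic} shows that the leverage in direction $\beta$ is at most $r(\beta)$, whatever the weights.

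\subsection{Estimators}

Fix $\alpha\in(0,1)$ and an integer $T\ge1$, and put
\[
\ell=\log\{2p(T+2)/\alpha\},\qquad m=\lfloor n/(2T+2)\rfloor,\qquad N_0=m/(4096\,\ell).
\]
Divide the observations into batches $0,\ldots,T$ of size $m$ and a final batch of size $n'\ge n/2$.

The basic step takes a matrix $M\succ0$, a number $N\ge1$ and a batch $x_1,\ldots,x_b$. With $\psi(u)=\operatorname{sign}(u)\log(1+|u|+u^2/2)$, it computes
\begin{gather*}
W=M+R(M)/N,\qquad a=\{\ell/(bN)\}^{1/2},\qquad \delta=2(N\ell/b)^{1/2},\\
\check\Sigma=\frac1{ab}\,W^{1/2}\Big[\sum_{i=1}^b\psi\big\{aW^{-1/2}\cG_M(x_ix_i^\top)W^{-1/2}\big\}\Big]W^{1/2}.
\end{gather*}
It returns the lower bound $\check\Sigma-\delta W$ and the upper bound $\check\Sigma+\delta W$. The truncated average is the matrix mean estimator of \citet{minsker}, which builds on \citet{catoni}. The full procedure is as follows.
\begin{enumerate}
\item Let $M_0=2p\diag(S_0)$, where $S_0$ is the second moment matrix of batch $0$.
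\item For $t=1,\ldots,T$, apply the basic step to $M_{t-1}$, $N_0$ and batch $t$. Call the upper bound $U_t$, and set $M_t=2(M_0^{-1}+U_t^{-1})^{-1}$. If $U_t$ is not positive definite, set $M_t=M_0$ instead.
\item Let $\hat\Sigma=\cG_{M_T}(S')$, where $S'$ is the second moment matrix of the final batch.
\item For a chosen $N\in[1,N_0]$, apply the basic step to $M_T$, $N$ and the final batch. Call the lower and upper bounds $V$ and $U$.
\end{enumerate}
The point estimator is $\hat\Sigma\in\cL$, and the confidence bounds are $V$ and $U$. The procedure involves no numerical optimization. It uses a number of arithmetic operations and symmetric eigendecompositions that is polynomial in $n$ and $p$, and this is what we mean by polynomial time.

Shrinking an upper bound on $\Sigma$ with fresh batches is an idea from private covariance estimation \citep{kamath}. There $n$ exceeds $p$, and the margin added at each step is a multiple of the current bound. The new ingredient here is the margin $R(M)/N$, which allows batches much smaller than $p$.

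\section{Theoretical Results}

All proofs are in the Supplementary Material. We use two conditions.
\begin{enumerate}[label=(C\arabic*)]
\item The vectors $x_1,\ldots,x_n$ are independent $N(0,\Sigma)$, where $\Sigma$ is positive definite and belongs to the known linear space $\cL$.
\item The condition number of $\Sigma$ is at most $\chi$, and $T\ge2\tau\log(2p\tau)$, where $\tau=\log(3p\chi)$.
\end{enumerate}
Condition (C2) serves only to set the number of steps. If $\chi$ is polynomial in $p$, then $T$ of order $\log^2p$ suffices. Write
\[
\gamma(w)=\min\big[\{w\log(2p)\}^{1/2},\ w^{1/2}+\log^{3/2}(2p)\big].
\]

\begin{theorem}\label{thm:upper}
Assume (C1) and (C2), and let $\omega=\omega(\Sigma)$. If $n\ge C(1+\omega)T\ell$, then there is an event of probability at least $1-\alpha$, determined by batches $0,\ldots,T$, on which
\[
\E\{\err(\hat\Sigma,\Sigma)\mid\text{batches }0,\ldots,T\}\le C\gamma(\omega)\,n^{-1/2}.
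\]
\end{theorem}

The procedure does not need to know $\omega$. The next theorem shows that $\omega$ measures the difficulty of the problem for all estimators, at each $\Sigma$ separately. Let
\[
\mathcal N(\Sigma)=\{\Sigma'\in\cL:\ \tfrac12\Sigma\preceq\Sigma'\preceq\tfrac32\Sigma\}.
\]

\begin{theorem}\label{thm:lower}
Let $\Sigma\in\cL$ be positive definite and let $\omega=\omega(\Sigma)$. For every $n\ge1$ and every estimator $\tilde\Sigma$, there is $\Sigma'\in\mathcal N(\Sigma)$ such that, for $n$ independent observations from $N(0,\Sigma')$,
\[
\pr\Big[\err(\tilde\Sigma,\Sigma')\ge\frac{c\,\omega^{1/2}}{\max\{n^{1/2},\gamma(\omega)\}}\Big]\ge\frac18 .
\]
\end{theorem}

The lower bound is $c(\omega/n)^{1/2}$ when $n\ge\omega\log(2p)$. When $\omega\ge\log^3(2p)$, it is of order $\min\{1,(\omega/n)^{1/2}\}$ for all $n$.

Lemma~\ref{lem:split} gives $\omega(\Sigma')\le18\,\omega$ on $\mathcal N(\Sigma)$, so Theorem~\ref{thm:upper}, with $3\chi$ in place of $\chi$, holds uniformly there. Take $\alpha=1/20$ and apply Markov's inequality. The loss of $\hat\Sigma$ then exceeds $C\gamma(\omega)n^{-1/2}$ with probability at most $1/10$. Under the conditions of Theorem~\ref{thm:upper}, the local minimax rate is therefore exactly of order $(\omega/n)^{1/2}$ if $\omega\ge\log^3(2p)$, and it is within a factor of order $(\log p)^{1/2}$ of this otherwise. The logarithm cannot always be removed from Theorem~\ref{thm:upper}: in the diagonal model, $\omega=1$ and the loss is the largest of $p$ independent errors.

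The confidence bounds need no assumption on $\omega$.

\begin{theorem}\label{thm:bounds}
Assume (C1) and $1\le N\le N_0$, and let $\epsilon=100(N\ell/n)^{1/2}$. With probability at least $1-\alpha$,
\[
V\preceq\Sigma\preceq U .
\]
If (C2) also holds, then on the same event
\begin{equation}\label{eq:tight}
\beta^\top(U-V)\beta\le\epsilon\,\beta^\top\Sigma\beta
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item for all $\beta$ with $r(\beta)\le N$;
\item for all $\beta$ in a subspace of codimension at most $1+2q\tau/N$;
\item for all $\beta\in\mathbb R^p$, if $N\ge128\,\omega(\Sigma)$.
\end{enumerate}
\end{theorem}

For a covariance graph model of degree $\Delta$, part (a) covers all $s$-sparse directions as soon as $n\ge Cs(\Delta+1)T\ell$. The sample covariance matrix is also accurate in sparse directions, but it vanishes on a subspace of dimension $p-n$. What $U$ adds is that it can safely be inverted: if $U=\hat L\hat L^\top$, then $\hat L^{-1}X$ has covariance matrix at most $I$.

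\section{Banded covariance matrices}

For $1\le K<p$, let $\cL_K$ be the space of symmetric matrices with $A_{jk}=0$ whenever $|j-k|>K$. This is the model of \citet{rothman} and of Section D of \citet{nghiem}.

\begin{theorem}\label{thm:band}
Let $\cL=\cL_K$.
\begin{enumerate}[label=(\alph*)]
\item If $\Sigma\in\cL_K$ is positive definite with condition number at most $\chi$, then $\omega(\Sigma)\le\min(p,8K\chi^{1/2})$.
\item For every $\chi\ge4$, some such $\Sigma$ has $\omega(\Sigma)\ge\min(p,K\chi^{1/2})/60$.
\item If $K\ge2$ and $\Sigma$ has correlations $\max(0,1-|j-k|/K)$, then $\omega(\Sigma)\ge p/(60K^2)$.
\end{enumerate}
\end{theorem}

Let $\omega^*=\min(p,K\chi^{1/2})$, with $\chi\ge12$, and suppose that $n\ge C\omega^*T\ell$. Apply part (b) with $\chi/3$, so that the whole neighbourhood in Theorem~\ref{thm:lower} has condition number at most $\chi$. It follows that the minimax rate over matrices of bandwidth $K$ and condition number at most $\chi$ lies between $c(\omega^*/n)^{1/2}$ and $C\gamma(\omega^*)n^{-1/2}$. When $\omega^*\ge\log^3(2p)$, the rate is
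\[
\{\min(p,K\chi^{1/2})/n\}^{1/2}.
\]
In comparison, the additive error bound for tapering \citep{cai} gives the relative error $\chi\{(K+\log p)/n\}^{1/2}$.

Part (c) concerns the design that \citet{nghiem} simulated with $K\in\{3,5\}$, $n=1000$ and $p$ up to $1500$. For fixed $K$ and $p\to\infty$, Theorem~\ref{thm:lower} shows that no estimator is uniformly consistent for \eqref{eq:loss} on $\mathcal N(\Sigma)$ unless $p/n\to0$. This is the same requirement as for an unstructured matrix. However, the correlation matrix has condition number at most $K^2p^2$, as the proof shows. Theorem~\ref{thm:bounds}(a) therefore applies to it, for fixed $K$ and $\alpha$, with $n$ of order $s\log^3p$.

\section{Application to sliced inverse regression}

Suppose that $X\sim N(0,\Sigma)$ and that $y$ is independent of $X$ given $B^\top X$. Let $h$ be a fixed function with $|h|\le1$, such as the indicator of a slice, and put $\eta=\E\{Xh(y)\}$ and $\theta=\Sigma^{-1}\eta$. Then $\theta$ lies in the column space of $B$, and the vectors obtained from the slices span the space estimated by SIR \citep{li}.

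Compute $V$ and $U$ from $n$ observations of $X$, and let $\hat L$ be the Cholesky factor of $U$. From $n_1$ further independent pairs $(x_i,y_i)$, compute $\hat\eta=n_1^{-1}\sum_ix_ih(y_i)$ and $\hat\kappa=\hat L^{-1}\hat\eta$.

In the banded model we also define an estimator of $\theta$. By semidefinite programming, find any positive semidefinite $\Sigma^\circ\in\cL_K$ with $V\preceq\Sigma^\circ\preceq U$. Write $\Sigma^\circ=FF^\top$ with $F$ lower triangular of bandwidth $K$, let $G=\hat L^{-1}F$, and set
\[
\hat\theta=\hat L^{-\top}G\,\operatorname{soft}_\mu(G^\top\hat\kappa),\qquad \mu=\{8\log(2p/\alpha)/n_1\}^{1/2},
\]
where $\operatorname{soft}_\mu$ is coordinatewise soft thresholding.

\begin{theorem}\label{thm:sir}
Assume (C1), (C2) and $1\le N\le N_0$, and let $\epsilon$ be as in Theorem~\ref{thm:bounds}.
\begin{enumerate}[label=(\alph*)]
\item If $r(\theta)\le N$, then on the event in Theorem~\ref{thm:bounds},
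\[
\hat\kappa=\hat L^\top\theta+e+\xi,\qquad\norm{e}^2\le\epsilon,
\]
where $\E\{\exp(a^\top\xi)\mid\text{first sample}\}\le\exp(2\norm{a}^2/n_1)$ for all $a\in\mathbb R^p$.
\item If $\cL=\cL_K$, $B$ has at most $s$ nonzero rows and $N=s(2K+1)$, then with probability at least $1-2\alpha$,
\[
(\hat\theta-\theta)^\top\Sigma(\hat\theta-\theta)\le800\Big(\frac{N\ell}{n}\Big)^{1/2}+\frac{64N\log(2p/\alpha)}{n_1}.
\]
\end{enumerate}
\end{theorem}

Part (a) justifies the Cholesky equation when $n<p$. The equation holds up to a small bias, and the noise obeys the same bound as if $L$ were known. The bound on the bias applies to every vector with $r(\theta)\le N$, so it is not specific to SIR. Part (b) gives consistency when $n/(sKT\ell)\to\infty$ and $n_1/\{sK\log(2p/\alpha)\}\to\infty$. The analyses of \citet{lin} and \citet{nghiem} assume eigenvalues bounded away from zero and infinity, whereas here the eigenvalues enter only through $T$.

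\section{Discussion}

For Gaussian covariates with a known linear covariance structure, the leverage matrix determines the cost of whitening up to logarithmic factors, and that cost can be met in polynomial time. When whitening is impossible, the same matrix gives an upper bound on $\Sigma$ that is accurate in all directions of low complexity.

Several limitations remain. The space $\cL$ must be known, so unknown sparsity patterns are not covered. We do not know whether the dependence on $\log\chi$ in the sample size is necessary. The constants are conservative, and we report no numerical study. Finally, Theorem~\ref{thm:sir}(b) is a consistency result. Its first term is slower than the usual sparse rate unless many unlabelled observations are available, and $\hat\theta$ does not select variables.

\newpage
\appendix
\begin{center}\bf\Large Supplementary Material\end{center}

\section{Additional Lemmas and Propositions}

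\subsection{Results from the literature}

\begin{proposition}[{\citealp[Theorem 3.1]{minsker}}]\label{prop:minsker}
Let $Z_1,\ldots,Z_b$ be independent and identically distributed symmetric $p\times p$ matrices with $\norm{\E Z_1^2}\le v$, and let $a=\{2\ell/(bv)\}^{1/2}$. With probability at least $1-2pe^{-\ell}$,
\[
\Big\|(ab)^{-1}\sum_{i=1}^b\psi(aZ_i)-\E Z_1\Big\|\le(2v\ell/b)^{1/2}.
\]
\end{proposition}

\begin{proposition}\label{prop:matrix}
Let $g_1,g_2,\ldots$ be independent standard normal variables.
\begin{enumerate}[label=(\alph*)]
\item \citep[Theorem 4.1.1]{tropp15} Let $Y=\sum_kg_kB_k$ for fixed $d_1\times d_2$ matrices $B_k$, and let $v=\max(\norm{\E YY^\top},\norm{\E Y^\top Y})$. Then $\pr(\norm{Y}\ge t)\le(d_1+d_2)e^{-t^2/(2v)}$ and $\E\norm{Y}\le\{2v\log(d_1+d_2)\}^{1/2}$.
\item \citep{bandeira} If $E_1,\ldots,E_q$ are symmetric $p\times p$ matrices, orthonormal in the Frobenius inner product, and $w=\norm{\sum_kE_k^2}$, then $\E\norm{\sum_kg_kE_k}\le2w^{1/2}+Cw^{1/4}\log^{3/4}p$.
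\item \citep[Theorem 5.1]{tropp16} For independent positive semidefinite $d\times d$ matrices $H_i$,
$\E\norm{\sum_iH_i}\le2\norm{\sum_i\E H_i}+C\log(2d)\,\E\max_i\norm{H_i}$.
\end{enumerate}
\end{proposition}

Part (b) is the main norm inequality of that paper, in the case where the covariance matrix of the entries has norm one. For $E_k$ and $w$ as in (b) and independent random signs $\sigma_k$, parts (a) and (b) and Jensen's inequality give an absolute constant $C_0$ with
\begin{equation}\label{eq:gamma}
\E\Big\|\sum_k\sigma_kE_k\Big\|\le(\pi/2)^{1/2}\,\E\Big\|\sum_kg_kE_k\Big\|\le C_0\gamma(w).
\end{equation}

\subsection{The leverage matrix and the basic step}

\begin{lemma}\label{lem:basic}
For every $M\succ0$ and every $\beta$,
\[
\tr\{M^{-1}R(M)\}=q,\qquad\beta^\top R(M)\beta\le r(\beta)\,\beta^\top M\beta .
\]
In particular, $q/p\le\omega(M)\le\min(p,q)$.
\end{lemma}

\begin{proof}
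Each term of \eqref{eq:R} contributes $\norm{A_k}_M^2=1$ to the trace. The kernel of the map $A\mapsto A\beta$ has codimension $r(\beta)$ in $\cL$. We can therefore choose the basis so that $A_k\beta=0$ for all but $r(\beta)$ indices. For those indices, $A_kM^{-1}A_k\preceq M$, because $\norm{M^{-1/2}A_kM^{-1/2}}\le\norm{A_k}_M=1$.
\end{proof}

\begin{lemma}\label{lem:step}
Assume (C1). If $M\succeq\Sigma$ is fixed and $N\ge1$, then the basic step satisfies $-\delta W\preceq\check\Sigma-\Sigma\preceq\delta W$ with probability at least $1-2pe^{-\ell}$.
\end{lemma}

\begin{proof}
Let $Y=\cG_M(x_1x_1^\top)$, so that $\E Y=\Sigma$. For $A\in\cL$ we have $\langle Y,A\rangle_M=x_1^\top M^{-1}AM^{-1}x_1$. Its variance is
\[
2\norm{\Sigma^{1/2}M^{-1}AM^{-1}\Sigma^{1/2}}_F^2\le2\norm{A}_M^2 .
\]
Choose the basis in \eqref{eq:R} so that the coordinates of $Y-\Sigma$ are uncorrelated. Each has variance at most $2$, and hence
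\[
\E(YM^{-1}Y)\preceq\Sigma M^{-1}\Sigma+2R(M)\preceq M+2R(M)\preceq2NW .
\]
Since $W^{-1}\preceq M^{-1}$, the matrix $Z=W^{-1/2}YW^{-1/2}$ satisfies $\E Z^2\preceq2NI$. Apply Proposition~\ref{prop:minsker} with $v=2N$.
\end{proof}

The next lemma handles intermediate weights. Their leverage may be much larger than $\omega(\Sigma)$, but the total excess is controlled by the number of directions in which they are still too large.

\begin{lemma}\label{lem:split}
Let $M\succeq\Sigma\succ0$, $\lambda\ge1$ and $\omega=\omega(\Sigma)$. Suppose that exactly $k$ eigenvalues of $\Sigma^{-1}M$ exceed $\lambda$. Then there is $R'\succeq0$ such that
\[
R(M)\preceq2\lambda^2\omega\,\Sigma+R',\qquad\tr(M^{-1}R')\le4\omega k .
\]
In particular, $\omega(M)\le2\lambda^2\omega$ if $\Sigma\preceq M\preceq\lambda\Sigma$.
\end{lemma}

\begin{proof}
By a change of coordinates, take $\Sigma=I$. Let $P$ project onto the eigenvectors of $M$ with eigenvalues at most $\lambda$. Consider the nonnegative quadratic form
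\[
f(A)=\norm{A}_F^2-\norm{PAP}_F^2\le2\norm{(I-P)A}_F^2
\]
on $\cL$. Its trace with respect to the Frobenius inner product is at most $2\tr\{(I-P)R(I)\}\le2\omega k$. Let $\cL'$ be the span of its eigenvectors with eigenvalues at most $1/2$. Then $\cL'$ has codimension at most $4\omega k$ in $\cL$, and
\[
\norm{A}_M^2\ge\lambda^{-2}\norm{PAP}_F^2\ge(2\lambda^2)^{-1}\norm{A}_F^2\qquad(A\in\cL').
\]
Choose a basis of $\cL'$ that is orthonormal for $\langle\cdot,\cdot\rangle_M$ and orthogonal for the Frobenius inner product. Its elements are $a_jB_j$, where the $B_j$ are Frobenius orthonormal and $a_j^2\le2\lambda^2$. Since $M^{-1}\preceq I$, their contribution to $R(M)$ is
\[
\sum_ja_j^2B_jM^{-1}B_j\preceq2\lambda^2R(I)\preceq2\lambda^2\omega I .
\]
Extend this basis to an $M$-orthonormal basis of $\cL$, and let $R'$ be the contribution of the added elements. Each of them adds one to $\tr(M^{-1}R')$.
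\end{proof}

\subsection{Convergence of the iteration}

\begin{lemma}\label{lem:iterate}
Assume (C1) and $N_0\ge1$, and let $\omega=\omega(\Sigma)$. There is an event $\cA$ of probability at least $1-2p(T+1)e^{-\ell}$, determined by batches $0,\ldots,T$, on which $M_T\succeq\Sigma$. If (C2) holds, then on $\cA$:
\begin{enumerate}[label=(\alph*)]
\item $\beta^\top M_T\beta\le3\beta^\top\Sigma\beta$ whenever $r(\beta)\le N_0$;
\item at most $1+q\tau/N_0$ eigenvalues of $\Sigma^{-1}M_T$ exceed $8$;
\item if $N_0\ge16\omega$, then $M_T\preceq8\Sigma$ and $\omega(M_T)\le128\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the chi-squared tail bound, $\frac12\Sigma_{jj}\le(S_0)_{jj}\le\frac32\Sigma_{jj}$ for all $j$, except with probability at most $2pe^{-m/32}\le2pe^{-\ell}$. In that case
\[
\Sigma\preceq p\diag(\Sigma)\preceq M_0\preceq3p\diag(\Sigma),
\]
and (C2) gives $M_0\preceq e^\tau\Sigma$.

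Suppose that $M_{t-1}\succeq\Sigma$. Batch $t$ is independent of $M_{t-1}$, and the choice of $N_0$ makes $\delta=1/32$. By Lemma~\ref{lem:step}, except with conditional probability at most $2pe^{-\ell}$,
\[
\Sigma\preceq U_t\preceq\Sigma+\tfrac1{16}\{M_{t-1}+R(M_{t-1})/N_0\}.
\]
Inversion reverses the semidefinite order, and $M_t^{-1}=(M_0^{-1}+U_t^{-1})/2$. Hence
\begin{equation}\label{eq:rec}
\Sigma\preceq M_t\preceq2M_0,\qquad M_t\preceq2U_t\preceq2\Sigma+\tfrac18M_{t-1}+\frac{R(M_{t-1})}{8N_0}.
\end{equation}
Let $\cA$ be the event that none of these $T+1$ exceptions occurs. The rest of the argument is deterministic and uses only \eqref{eq:rec} and $\Sigma\preceq M_0\preceq e^\tau\Sigma$. We may therefore change coordinates so that $\Sigma=I$.

(a) Put $b_t=\beta^\top M_t\beta$. Lemma~\ref{lem:basic} and \eqref{eq:rec} give $b_t\le2\norm{\beta}^2+b_{t-1}/4$. Thus $b_T\le(8/3+4^{-T}e^\tau)\norm{\beta}^2\le3\norm{\beta}^2$, since $T\ge2\tau$ and $e^\tau\ge6$.

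For (b) and (c) we use a potential. If $M$ has eigenvalues $\lambda_i$, put $u_i=\max\{0,\log(\lambda_i/4)\}$ and
\[
\Psi(M)=\sum_iu_i,\qquad D(M)=\sum_i\min(u_i,\log2).
\]
The function $\Psi$ is monotone in the semidefinite order. We claim that, for $J\succeq0$,
\begin{equation}\label{eq:pot}
M'\preceq3I+M/8+J\quad\Longrightarrow\quad\Psi(M')\le\Psi(M)-D(M)+2\tr(M^{-1}J).
\end{equation}
Let $H$ be obtained by applying the function $\max(4,x/2)$ to $M$. Then $3I+M/8\preceq H$, $H\succeq4I$ and $H^{-1}\preceq2M^{-1}$. Consequently,
\[
\Psi(M')\le\Psi(H+J)=\log\det\{(H+J)/4\}\le\log\det(H/4)+\tr(H^{-1}J).
\]
Since $\log\det(H/4)=\Psi(M)-D(M)$, the claim follows.

Write $\Psi_t=\Psi(M_t)$ and $D_t=D(M_t)$, and let $k_t$ be the number of eigenvalues of $M_t$ above $8$. By \eqref{eq:rec}, every $u_i$ is at most $\tau$. Together with (C2), this gives
\begin{equation}\label{eq:D}
D_t\ge k_t\log2,\qquad D_t\ge\Psi_t(\log2)/\tau,\qquad\Psi_0e^{-T/(2\tau)}\le p\tau e^{-T/(2\tau)}\le\tfrac12 .
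\end{equation}

(b) Apply \eqref{eq:pot} with $J=R(M_{t-1})/(8N_0)$. By Lemma~\ref{lem:basic},
\[
\Psi_t\le\{1-(\log2)/\tau\}\Psi_{t-1}+q/(4N_0).
\]
Hence $\Psi_T\le1/2+q\tau/(4N_0\log2)$, and $k_T\le\Psi_T/\log2\le1+q\tau/N_0$.

(c) Lemma~\ref{lem:split} with $\lambda=8$ gives $R(M_{t-1})\preceq128\omega I+R'$. Since $N_0\ge16\omega$, the hypothesis of \eqref{eq:pot} holds with $J=R'/(8N_0)$, and
\[
2\tr(M_{t-1}^{-1}J)\le\omega k_{t-1}/N_0\le k_{t-1}/16\le D_{t-1}/10 .
\]
Therefore $\Psi_t\le\Psi_{t-1}-0.9D_{t-1}\le\{1-1/(2\tau)\}\Psi_{t-1}$. By \eqref{eq:D}, $\Psi_T\le1/2<\log2$, so $k_T=0$. The bound on $\omega(M_T)$ follows from Lemma~\ref{lem:split}.
\end{proof}

\section{Proof of Main Theorems}

\subsection{Proof of Theorem \ref{thm:upper}}

For large enough $C$, the sample size condition gives $N_0\ge\max(1,16\omega)$. Condition on batches $0,\ldots,T$ and suppose that $\cA$ occurs. Change coordinates so that $M_T=I$. By Lemma~\ref{lem:iterate}(c), $I/8\preceq\Sigma\preceq I$, and so $\err(\hat\Sigma,\Sigma)\le8\norm{\hat\Sigma-\Sigma}$. A Frobenius orthonormal basis $E_1,\ldots,E_q$ of $\cL$ satisfies $w:=\norm{\sum_kE_k^2}\le128\omega$.

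We decouple as in \citet{levina}. Let $x_i$ run over the final batch, and let $x_i'$ be independent copies. Rotating each pair $(x_i,x_i')$ by $\pi/4$ shows that $x_ix_i^\top-x_i'x_i'^\top$ has the law of $x_ix_i'^\top+x_i'x_i^\top$. By Jensen's inequality,
\[
\E\norm{\hat\Sigma-\Sigma}\le\frac2{n'}\,\E\Big\|\sum_k\zeta_kE_k\Big\|,\qquad\zeta_k=\sum_ix_i^\top E_kx_i' .
\]
Let $Y_i$ be the $p\times q$ matrix with columns $E_kx_i$, and let $H=\sum_iY_i^\top Y_i$. Given the $x_i$, the vector $\zeta$ is centred Gaussian with covariance matrix at most $\norm{H}I$. Adding an independent Gaussian vector to make the covariance equal to $\norm{H}I$ can only increase the expected norm. By \eqref{eq:gamma},
\begin{equation}\label{eq:dec}
\E\norm{\hat\Sigma-\Sigma}\le(C/n)(\E\norm{H})^{1/2}\gamma(w).
\end{equation}

Because $\Sigma\preceq I$, we have $\E Y_i^\top Y_i\preceq I$ and $\E Y_iY_i^\top=\sum_kE_k\Sigma E_k\preceq wI$. Integrating the tail bound in Proposition~\ref{prop:matrix}(a) gives $\E\max_i\norm{Y_i}^2\le C(1+\omega)\log(2np)$. Since $q\le p^2$, Proposition~\ref{prop:matrix}(c) yields
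\[
\E\norm{H}\le2n+C(1+\omega)\log(2p)\log(2np)\le Cn .
\]
For the last step, use $n\ge(1+\omega)T\ell\ge(1+\omega)\log^2(2p)$ if $n\le p^4$, and use $\omega\le p$ otherwise. Substituting in \eqref{eq:dec} and noting that $\gamma(w)\le128^{1/2}\gamma(\omega)$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We use Assouad's method \citep[Section 2.7]{tsybakov} on the part of a hypercube that lies in $\mathcal N(\Sigma)$. Take $\Sigma=I$, and let $v$ be a unit leading eigenvector of $R(I)$. The singular value decomposition of the map $A\mapsto Av$ gives a Frobenius orthonormal basis $E_1,\ldots,E_q$ of $\cL$ for which the vectors $E_kv$ are orthogonal. Put $w_k=\norm{E_kv}^2$, so that $\sum_kw_k=\omega$. For $\sigma\in\{-1,1\}^q$, let
\[
\Sigma_\sigma=I+t\sum_k\sigma_kE_k,\qquad t=\tfrac18\min\big[n^{-1/2},\{C_0\gamma(\omega)\}^{-1}\big].
\]
Let $\mathcal S_1$ and $\mathcal S_2$ be the sets of $\sigma$ with $\norm{\Sigma_\sigma-I}\le1/4$ and $\norm{\Sigma_\sigma-I}\le1/2$, respectively. By \eqref{eq:gamma} and Markov's inequality, $|\mathcal S_1|\ge2^{q-1}$. Changing one sign moves $\Sigma_\sigma$ by at most $2t\le1/4$. For each $k$, at least $2^{q-2}$ edges of the hypercube in direction $k$ therefore have both ends in $\mathcal S_2$.

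For such an edge $\{\sigma,\sigma'\}$, the eigenvalues $\nu_i$ of $\Sigma_{\sigma'}^{-1}(\Sigma_\sigma-\Sigma_{\sigma'})$ satisfy $\sum_i\nu_i^2\le16t^2\le1/4$. The Kullback--Leibler divergence between the two samples is
\[
\frac n2\sum_i\{\nu_i-\log(1+\nu_i)\}\le\frac n2\sum_i\nu_i^2\le8nt^2\le\frac18 .
\]
By Pinsker's inequality, the two error probabilities of any test between them sum to at least $3/4$.

Let $\hat\sigma_k$ be the sign of $(E_kv)^\top(\tilde\Sigma-I)v$, with ties broken arbitrarily, and let $Z=\sum_kw_k1(\hat\sigma_k\ne\sigma_k)$. Orthogonality gives $\norm{(\tilde\Sigma-\Sigma_\sigma)v}^2\ge t^2Z$. Summing over the edges,
\[
2^{-q}\sum_{\sigma\in\mathcal S_2}\E_\sigma Z\ge\frac14\cdot\frac34\sum_kw_k=\frac{3\omega}{16}.
\]
Some $\sigma\in\mathcal S_2$ thus has $\E_\sigma Z\ge3\omega/16$. Since $Z\le\omega$, it follows that $\pr_\sigma(Z\ge\omega/16)\ge1/8$. On that event,
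\[
\err(\tilde\Sigma,\Sigma_\sigma)\ge\tfrac23\norm{\tilde\Sigma-\Sigma_\sigma}\ge t\,\omega^{1/2}/6 .
\]
As $\Sigma_\sigma\in\mathcal N(I)$, this proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:bounds}}

Apply Lemma~\ref{lem:step} to the final batch, conditionally on the earlier batches, on the event $\cA$. The total failure probability is at most $2p(T+2)e^{-\ell}=\alpha$. Otherwise $V\preceq\Sigma\preceq U$ and, since $n'\ge n/2$,
\[
U-V=2\delta W\preceq(32N\ell/n)^{1/2}W,\qquad W=M_T+R(M_T)/N .
\]
Because $16\cdot32^{1/2}<100$, inequality \eqref{eq:tight} holds for every $\beta$ such that
\[
\beta^\top M_T\beta\le8\beta^\top\Sigma\beta\qquad\text{and}\qquad\beta^\top R(M_T)\beta\le N\beta^\top M_T\beta .
\]
In case (a), these follow from Lemmas~\ref{lem:iterate}(a) and~\ref{lem:basic}. In case (c), they follow from Lemma~\ref{lem:iterate}(c). For (b), the first holds on a subspace of codimension at most $1+q\tau/N_0$, by Lemma~\ref{lem:iterate}(b). The second holds on a subspace of codimension at most $q/N$, because the leverage matrix has trace $q$. Intersect the two subspaces. \qed

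\section{Proof of Theorem \ref{thm:band}}

Let $\Omega=\Sigma^{-1}$ and $C_j=\{j,\ldots,\min(j+K,p)\}$. Define
\[
d_j(\beta)=\min\{b^\top\Sigma b:\ b_i=\beta_i\text{ for }i\in C_j\},\qquad
\rho=\max_{\beta\ne0}\frac{\sum_{j=1}^pd_j(\beta)}{\beta^\top\Sigma\beta}.
\]
Since $\Omega_{ii}=\max_{b\ne0}b_i^2/(b^\top\Sigma b)$, we have
\begin{equation}\label{eq:dj}
d_j(\beta)\ge\beta_i^2/\Omega_{ii}\qquad(i\in C_j).
\end{equation}

\begin{lemma}\label{lem:rho}
If $\Sigma\in\cL_K$ is positive definite, then $\rho/12\le\omega(\Sigma)\le\rho+K+1$.
\end{lemma}

\begin{proof}
Column $j$ of the Cholesky factor $L$ is supported on $C_j$. Let $H_j$ be the image under $L^{-1}$ of the vectors supported on $C_j$, and let $\Pi_j$ be the orthogonal projection onto $H_j$. A vector $L^\top b$ is orthogonal to $H_j$ exactly when $b$ vanishes on $C_j$. Hence $d_j(\beta)=\norm{\Pi_jL^\top\beta}^2$ and $\rho=\norm{\sum_j\Pi_j}$.

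Let $\mathcal Z$ be the space of matrices $Z$ whose $j$th column lies in $H_j$ for every $j$. These matrices are lower triangular, so $\tr(Z^2)\ge0$ and
\begin{equation}\label{eq:sym}
2\norm{Z}_F^2\le\norm{Z+Z^\top}_F^2\le4\norm{Z}_F^2 .
\end{equation}
Column $j$ of $LZ$ is supported on $C_j$, so $L(Z+Z^\top)L^\top\in\cL_K$. Also $\dim\mathcal Z=\sum_j|C_j|=q$. Thus $Z\mapsto Z+Z^\top$ is a bijection from $\mathcal Z$ onto $L^{-1}\cL_KL^{-\top}$.

For a unit vector $v$, let $\Phi(v)$ be the Hilbert--Schmidt norm of the map $E\mapsto Ev$ on $L^{-1}\cL_KL^{-\top}$. Then $\omega(\Sigma)=\max_v\Phi(v)^2$. By \eqref{eq:sym}, the map $Z\mapsto(Z+Z^\top)v$ on $\mathcal Z$ has Hilbert--Schmidt norm between $2^{1/2}\Phi(v)$ and $2\Phi(v)$. The maps $Z\mapsto Zv$ and $Z\mapsto Z^\top v$ have squared Hilbert--Schmidt norms
\[
\sum_j|C_j|v_j^2\le K+1\qquad\text{and}\qquad\sum_j\norm{\Pi_jv}^2 .
\]
The triangle inequality now gives $\omega\le\rho+K+1$ and $\rho^{1/2}\le2\omega^{1/2}+(K+1)^{1/2}$. Finally, $\omega\ge q/p\ge(K+1)/2$, so $\rho\le(2+2^{1/2})^2\omega\le12\omega$.
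\end{proof}

\noindent\emph{Part (a).} We localize $\beta$ with smooth cutoffs, as in the IMS localization formula \citep{cycon}. Let $w=\lceil2K\chi^{1/2}\rceil\le3K\chi^{1/2}$. Let $\phi:\mathbb Z\to[0,1]$ equal one on $\{0,\ldots,K\}$ and decrease linearly to zero over $w$ steps on each side. Then
\[
\sum_i\phi(i)^2\le K+1+2w/3,\qquad\sum_i\{\phi(i+1)-\phi(i)\}^2=2/w .
\]
The vector $b^{(j)}$ with entries $\phi(i-j)\beta_i$ agrees with $\beta$ on $C_j$. Let $\hat\phi$ be the Fourier series of $\phi$. By Parseval's identity,
\[
\sum_{j=1}^pd_j(\beta)\le\sum_{j\in\mathbb Z}b^{(j)\top}\Sigma b^{(j)}=\frac1{2\pi}\int_{-\pi}^\pi f(t)|\hat\phi(t)|^2dt,\qquad
f(t)=\sum_{i,k}\Sigma_{ik}\beta_i\beta_k\cos\{(i-k)t\}.
\]
The function $f$ is an even trigonometric polynomial of degree at most $K$, with $f(0)=\beta^\top\Sigma\beta$ and $0\le f\le\norm{\Sigma}\norm{\beta}^2\le\chi f(0)$. Bernstein's inequality for trigonometric polynomials gives $|f''|\le K^2\chi f(0)$. Since $f'(0)=0$ and $|t|\le\pi|\sin(t/2)|$ on $[-\pi,\pi]$,
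\[
f(t)\le f(0)\big\{1+(\pi^2/8)K^2\chi\cdot4\sin^2(t/2)\big\}.
\]
Applying Parseval's identity again,
\[
\rho\le K+1+\frac{2w}3+\frac{\pi^2K^2\chi}{4w}\le6K\chi^{1/2}.
\]
Lemmas~\ref{lem:rho} and~\ref{lem:basic} give the claim.

\medskip\noindent\emph{Part (b).} Let $J_k$ be the $k\times k$ tridiagonal matrix with diagonal entries $2$ and off-diagonal entries $-1$. Its eigenvalues are at most $4$. The smallest is $4\sin^2\{\pi/(2k+2)\}$, which lies between $4/(k+1)^2$ and $\pi^2/(k+1)^2$; let $z$ be a corresponding unit eigenvector. Also $(J_k^{-1})_{aa}=a(k+1-a)/(k+1)\le(k+1)/4$.

Take $k=\min(\lfloor p/K\rfloor,\lfloor\chi^{1/2}\rfloor-1)\ge1$. Let $\Sigma$ be the direct sum of $J_k$ on the coordinates $K,2K,\ldots,kK$ and the identity on the others. It belongs to $\cL_K$ and has condition number at most $(k+1)^2\le\chi$. Put $\beta_{aK}=z_a$ and set the other entries to zero. Apply \eqref{eq:dj} with $i=aK$ for the $K$ indices $j=(a-1)K+1,\ldots,aK$. This gives
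\[
\rho\ge K\cdot\frac4{k+1}\cdot\frac{(k+1)^2}{\pi^2}\ge\frac2{\pi^2}\min(p,K\chi^{1/2}).
\]
The claim follows from Lemma~\ref{lem:rho}, since $6\pi^2<60$.

\medskip\noindent\emph{Part (c).} Rescaling the covariates preserves $\cL_K$ and $\omega$, so assume unit variances. Extend any $\beta$ by zero to $\mathbb Z$, and put $u_i=\beta_{i-K+1}+\cdots+\beta_i$. Then
\[
\beta^\top\Sigma\beta=K^{-1}\sum_iu_i^2,\qquad\beta_j=\sum_{a\ge0}(u_{j-aK}-u_{j-aK-1}).
\]
Since $K\ge2$, the indices in the last sum are distinct, and at most $p$ of the corresponding $u_i$ are nonzero. The Cauchy--Schwarz inequality gives $\Omega_{jj}\le Kp$. As $\norm{\Sigma}\le K$, the condition number is at most $K\tr\Omega\le K^2p^2$.

Let $k=\lfloor p/K\rfloor$, take $z$ for $J_k$ as above, and set $z_0=z_{k+1}=0$. Put $\beta_{aK-1}=z_a$ and $\beta_{aK}=-z_a$ for $1\le a\le k$, with the other entries zero. A window of $K$ consecutive entries sums to zero unless it starts at $aK$ for some $0\le a\le k$. In that case it sums to $z_{a+1}-z_a$. Thus
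\[
\norm{\beta}^2=2,\qquad\beta^\top\Sigma\beta=K^{-1}z^\top J_kz\le\pi^2/(Kp^2).
\]
By \eqref{eq:dj} with $i=j$, we get $\rho\ge2p/(\pi^2K^2)$. Lemma~\ref{lem:rho} completes the proof. \qed

\section{Proof of Theorem \ref{thm:sir}}

Condition on the first sample and work on the event in Theorem~\ref{thm:bounds}. The variable $\theta^\top X$ is the linear projection of $h(y)$ on $X$, so $\theta^\top\Sigma\theta\le1$.

(a) The decomposition holds with $e=-\hat L^{-1}(U-\Sigma)\theta$ and $\xi=\hat L^{-1}(\hat\eta-\eta)$. Since $0\preceq U-\Sigma\preceq U$,
\[
\norm{e}^2=\theta^\top(U-\Sigma)U^{-1}(U-\Sigma)\theta\le\theta^\top(U-\Sigma)\theta\le\epsilon .
\]
The variable $a^\top\hat L^{-1}X$ is centred Gaussian with variance at most $\norm{a}^2$. For $Z=h(y)\,a^\top\hat L^{-1}X$, symmetrization gives
\[
\E e^{Z-\E Z}\le\E\cosh(2Z)\le\E\cosh(2a^\top\hat L^{-1}X)\le e^{2\norm{a}^2}.
\]
Replace $a$ by $a/n_1$ and multiply over the $n_1$ observations.

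(b) Here $\norm{\theta}_0\le s$, so $r(\theta)\le N$. The matrix $\Sigma^\circ$ exists because $\Sigma$ is feasible. The factor $F$ exists as a limit point of the Cholesky factors of $\Sigma^\circ+tI$ as $t\downarrow0$. From $\Sigma^\circ\preceq U$ we get $\norm{G}\le1$.

Put $v=\hat L^\top\theta$ and $u=G^\top v=F^\top\theta$. Then $\norm{u}_0\le s(K+1)\le N$, and
\[
\norm{v-Gu}^2=\norm{(I-GG^\top)v}^2\le v^\top(I-GG^\top)v=\theta^\top(U-\Sigma^\circ)\theta\le\epsilon .
\]
By part (a) and a union bound, every entry of $G^\top\xi$ is at most $\mu$ in absolute value, except with probability at most $2p\exp(-n_1\mu^2/8)=\alpha$. In that case $\norm{\operatorname{soft}_\mu(u+G^\top\xi)-u}\le2\mu N^{1/2}$. Soft thresholding is nonexpansive, so $\hat u=\operatorname{soft}_\mu(G^\top\hat\kappa)$ satisfies $\norm{\hat u-u}\le\epsilon^{1/2}+2\mu N^{1/2}$. Finally, $\Sigma\preceq U$ gives
\[
\norm{\Sigma^{1/2}(\hat\theta-\theta)}\le\norm{\hat L^\top(\hat\theta-\theta)}=\norm{G\hat u-v}\le2\epsilon^{1/2}+2\mu N^{1/2}.
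\]
The square of the right side is at most $8\epsilon+8\mu^2N$, which is the stated bound. \qed

\end{document}
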